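# When Is a Stale Packet Worth Sending? Age of Information with Renewal Sensors in Large Random Access Networks without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ devices that report the readings of independent renewal sensors over a slotted collision channel with erasures and no feedback. We ask whether it ever pays to send a stale reading, given that it could have been repeated at will while fresh. The metric is the age of information in excess of that of an ideal link. We let $n\to\infty$ at a fixed total reading rate, and optimize over all stationary policies that the devices run independently. For inter-reading times with finite mean and integrable logarithm, stale packets are useless at all rates and erasure probabilities if and only if the inter-reading time is new better than used in expectation. In general, they divide the excess age by at most $1.062\,e^D$, where $D$ is a relative entropy that depends only on the sensor. As the rate vanishes, the factor converges to a limit within $2.1\%$ of $e^D$. In that limit, for Lomax (power-law) inter-reading times and no erasures, it is optimal to double the pause between successive retransmissions.

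## I. Introduction

Age of information (AoI) measures how outdated a gateway's knowledge of a remote process is [1]. In many IoT systems it has to be kept low by devices that share a random access channel, receive no acknowledgments, and do not choose when their sensors produce readings.

With feedback, a device can transmit when the age reduction it would bring is large [2]. Without feedback, Zhu et al. [3] obtained an AoI of about $2.156\,n$ slots for $n$ devices that generate updates at will on an error-free channel. For Bernoulli readings, Munari [4] optimized slotted ALOHA with one access probability for fresh packets and another for stale ones. Within that class, stale packets help only if there are erasures and readings are rare. A refinement with more memory and an approximate analysis is reviewed in [3]. General renewal arrivals have been studied on a single link with transmission costs [5]. Ageing classes and hazard rates of the *service* time are known to guide preemption in queues [6], [7].

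A device in [4] can obtain a second attempt only by sending a stale packet. Two decisions are therefore tied together: how many copies to send, and when. If we allow a quick burst of copies, as in diversity ALOHA [8], the question remains whether staleness has a value of its own. An early copy lowers the age for longer. A late copy, however, is paid for only if no newer reading has arrived in the meantime.

We answer this question for the excess of the AoI over that of an ideal link. We assume renewal sensors and independent stationary policies with arbitrary memory, and let $n\to\infty$. The results are the following.

- Stale packets are useless for all rates and erasure probabilities exactly when the inter-reading time is new better than used in expectation (NBUE). If its mean residual life is unbounded, they help at every rate, even without erasures (Proposition 4).
- They reduce the excess age by a factor of at most $1.062\,e^D$. For a decreasing hazard rate, $D$ is the relative entropy between the inter-reading law and the exponential law of equal mean. For a class that includes the Weibull, gamma, lognormal and Lomax laws, we determine the minimum excess age within $6.2\%$ at every rate (Proposition 2).
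- For vanishing rates we find the exact asymptotics and an optimal policy, which retransmits whenever a monotone version of the hazard rate has dropped by a fixed factor (Proposition 3). For Lomax sensors and no erasures, this gives the interval doubling used by protocols such as Trickle [9].

## II. System Model and Preliminaries

The channel is that of [4]. A population of $n$ devices transmits to a gateway over time slots. Each packet is erased independently with probability $\varepsilon\in[0,1)$, and an erased packet causes no interference. A packet is decoded if and only if it is the only unerased one in its slot. Devices learn nothing about the outcomes.

The readings of each sensor form a stationary renewal process, with gaps distributed as $T/\alpha$ slots and $\alpha=\lambda/n$. We assume throughout that
$$T>0,\qquad \mathbb E[T]=1,\qquad \mathbb E|\ln T|<\infty .$$
A transmission always carries the latest reading. Exponential gaps, with reading times rounded up to slot boundaries, give the Bernoulli model of [4].

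*Policies:* A device observes nothing between two readings. We can thus describe a policy by *plans*: at each reading, the device draws the set of slots in which it will transmit unless a new reading comes first. A plan may depend on the entire past and on private randomness, and devices may follow different policies. We require that:

1. each gap is independent of the readings and plans that precede it;
2. the process of readings and plans is stationary under shifts by one slot;
3. these processes are independent across devices and independent of the erasures.

The last two conditions exclude a shared frame reference, and hence time division.

*Excess age:* Let $X$ be the time stamp of the reading held at the start of a slot, minus that of the newest reading decoded by its end. The average AoI equals that of an ideal link, which delivers in every slot, plus $\mathbb E[X]$. Let $\bar X_n$ be the average of $\mathbb E[X]$ over the devices, and let $\mathcal X(\lambda)$ be the infimum of $\limsup_n\alpha\bar X_n$ over all sequences of policies.

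A sequence is *fresh-only* if no reading older than $d_n$ slots is ever sent, for some $d_n=o(n)$. Any number of copies is allowed. We write $\mathcal X_{\mathsf f}(\lambda)$ for the corresponding infimum, and define the value of stale packets as
$$V(\lambda):=\mathcal X_{\mathsf f}(\lambda)/\mathcal X(\lambda)\ge1 .$$

*Notation:* From now on, time is measured in units of $1/\alpha$ slots. Let $F$ be the distribution function of $T$, let $\bar F=1-F$, and let $T'$ be an independent copy of $T$. The age of the held reading has law $\nu(da)=\bar F(a)\,da$, with distribution function $\Lambda(a)=\mathbb E\min\{T,a\}$. The mean residual life is
$$\mu(a)=\mathbb E[T-a\mid T>a]=\frac{1-\Lambda(a)}{\bar F(a)} .$$
The law $F$ is NBUE if $\mu\le1$, that is, if $F\le\Lambda$. We denote by $\Theta$ the set of positive, nonincreasing, left-continuous functions on $\{a>0:\mathbb P\{T\ge a\}>0\}$.

We will use twice the following *duality* fact. A finite, nonnegative, nonincreasing convex function $f$ on $(0,\infty)$ is determined by the values $\inf_k[f(k)+ck]$ for $c>0$.

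*Ironed hazard rate:* We borrow a construction from isotonic regression [10]. Let $H$ be the least concave majorant of $F\circ\Lambda^{-1}$ on $[0,1]$, and let $\eta(a)$ be its left derivative at $\Lambda(a)$. Then $\eta\in\Theta$, $\eta\le1/\Lambda$ and $\int\eta\,d\nu=1$. Moreover,
$$\mathbb E\left[\frac{\theta(T)}{\eta(T)}\right]\le\int\theta\,d\nu\qquad\text{for all }\theta\in\Theta, \tag{1}$$
with equality if $\theta$ is a function of $\eta$.

To see this, note that $H$ touches $F\circ\Lambda^{-1}$ at the point corresponding to the right end of each interval $\{\eta\ge z\}$. Hence $\mathbb P\{\eta(T)\ge z\}=\int_{\{\eta\ge z\}}\eta\,d\nu$, which gives the equality case. For the inequality it suffices, by mixing, to consider the indicator of $(0,a]$. Put $z=\eta(a)$. The set $\{\eta>z\}$ contributes equally to both sides. The remainder contributes $[F(a)-\mathbb P\{\eta(T)>z\}]/z$ on the left and $[H(\Lambda(a))-\mathbb P\{\eta(T)>z\}]/z$ on the right.

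We now define
$$D:=\mathbb E\ln\eta(T)=\int\eta\ln\eta\,d\nu, \tag{2}$$
the relative entropy of $\eta\,d\nu$ with respect to $\nu$. It is finite because $\Lambda(a)\ge\Lambda(1)\min\{a,1\}$. It vanishes if and only if $\eta\equiv1$, that is, if and only if $F$ is NBUE.

If $F$ has a density $f$ and a nonincreasing hazard rate $h=f/\bar F$, then $\eta=h$. In that case $D=1+\mathbb E\ln f(T)$ is the relative entropy of $F$ with respect to the unit exponential law.

*A channel constant:* At channel load $G$, put $q(G)=1-(1-\varepsilon)e^{-G}$, and let
$$\kappa:=\max_{G>0}\ \frac{G}{1-\varepsilon}\,\ln\frac1{q(G)} . \tag{3}$$
The objective vanishes as $G\to0$ and as $G\to\infty$. It is stationary where
$$\frac{q\ln(1/q)}{1-q}-\ln\frac{1-\varepsilon}{1-q}=0 .$$
The first term equals $\int_0^1 q\,(1-t+qt)^{-1}dt$, so the left side is strictly concave on $(\varepsilon,1)$. It is positive near $\varepsilon$ and tends to $-\infty$ at $1$. For $\varepsilon<1/2$, it equals $-\ln(1-\varepsilon)\ge0$ at $q=1/2$.

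The maximizer $G_0$ is therefore unique, and $q_0:=q(G_0)\ge1/2$. For $\varepsilon=0$ we get $q_0=1/2$ and $\kappa=(\ln2)^2$, as in the dimensioning of Bloom filters [11].

With $k$ copies per reading the load is $(1-\varepsilon)\lambda k$, and we write $q_{[k]}$ for the corresponding value of $q$. We also set $L=\ln(1/q)$ and $L_0=\ln(1/q_0)$. For $q=q_{[k]}$ we then have $Lk\le\kappa/\lambda$, with equality at $k_0:=G_0/[(1-\varepsilon)\lambda]$.

## III. Excess Age Analysis

We first reduce the network to a single continuous-time link, on which copies fail independently with probability $q\in(0,1)$.

*The single link:* Let $T_j$ be the gap that follows reading $j$, and let $N_j(a)$ be the number of copies planned at ages in $[0,a)$. A *link policy* is a stationary sequence $(N_j,T_j)$ in which $T_j$ is independent of $(N_i,T_{i-1})_{i\le j}$. It is fresh-only if each $N_j$ is constant. Reading $j$ is sent $K_j=N_j(T_j)$ times, and $\mathbb E[K_0]$ is the *rate* of the policy.

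A gap counts toward the excess age until some later copy succeeds. Given the readings and plans, the mean excess age upon arrival of reading $j$ is thus
$$Y_j=\sum_{i\le j}T_{i-1}\,q^{K_i+\dots+K_{j-1}} .$$
With $Z_j:=Y_jq^{K_j}$, we have $Y_{j+1}=Z_j+T_j$. The *cost* of the policy is its time-average excess age,
$$C=\int\theta\,d\nu,\qquad\theta(a):=\mathbb E\big[Y_0\,q^{N_0(a)}\big]. \tag{4}$$

We may also observe the link at a fixed time $0$. Let $W_l$ be the gap preceding the $l$-th most recent reading, and let $M_l$ be the number of copies sent since that reading. The $W_l$ are i.i.d. with law $F$, and
$$C=\sum_{l\ge1}\mathbb E\big[W_l\,q^{M_l}\big]. \tag{5}$$

Let $J(q,k)$ and $J_{\mathsf f}(q,k)$ be the infimum costs at rate at most $k$, over all link policies and over fresh-only ones. Both are nonincreasing in $k$, and convex because policies can be mixed. Sending each reading once with probability $\min\{k,1\}$ gives
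$$J(q,k)\le J_{\mathsf f}(q,k)\le\frac1{(1-q)\min\{k,1\}}, \tag{6}$$
so both are continuous in $k>0$.

*Padding:* To control the tail of (5), fix $\tau\in(0,1)$ with $\mathbb P\{T\ge\tau\}\ge1/2$. Each reading preceded by a gap of at least $\tau$ receives, independently with probability $\delta$, one *backup* copy at age $0$. This adds at most $\delta$ to the rate, and backups are at least $\tau$ apart. The number $b_l$ of backups among the $l-1$ most recent readings is binomial and independent of $W_l$. Hence
$$\mathbb E\big[W_l\,z^{b_l}\big]\le\big(1-\delta(1-z)/2\big)^{l-1},\qquad 0<z<1. \tag{7}$$

*Lower bound for the network:* Take any sequence of policies, and a subsequence on which $\alpha\bar X_n$ has a finite limit. Let $\rho_i$ be the probability that device $i$ transmits in a slot.

No group of $n-o(n)$ devices can have a total throughput that tends to zero. Otherwise, for every $w$, a vanishing fraction of them would be decoded in the last $w$ time units. The limit would then be at least $\int(w-a)^+\nu(da)$, which is unbounded in $w$.

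The total throughput is at most $Ge^{1-G}$ with $G=(1-\varepsilon)\sum_i\rho_i$, so $G$ is bounded. Only $O(\sqrt n)$ devices thus have $\rho_i>n^{-1/2}$. We remove them, which can only help the others. Along a further subsequence, the remaining $\rho_i$ have a sum that tends to $\lambda k$ for some $k>0$. Put $q=q_{[k]}$.

Fix a remaining device $i$ and a finite set $\mathcal S$ of slots. We claim that
$$\mathbb P\{\text{copies sent by } i \text{ in all slots of }\mathcal S\text{ fail}\}\ge q^{|\mathcal S|}-o(1), \tag{8}$$
uniformly in $i$ and $\mathcal S$. Since $q<1$, it suffices to consider sets of bounded size.

Each other device $i'$ occupies a random subset of $\mathcal S$ with unerased packets. This subset is nonempty with probability $p_{i'}\le|\mathcal S|\rho_{i'}$. Following Le Cam [12], replace it by the union of a Poisson number, with mean $p_{i'}$, of independent subsets drawn from its law given that it is nonempty. The total variation error is at most $\sum p_{i'}^2=o(1)$.

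The numbers of subsets of each type are now independent, and the failure in each slot is increasing in these numbers and in the erasures of device $i$. By Harris' inequality, increasing events of independent variables are positively correlated [13]. Each failure has probability $q+o(1)$, and (8) follows.

Now choose a remaining device uniformly, and shift the time origin uniformly within a slot. Seen from a typical reading, this is a link policy of rate $k+o(1)$. In the network, the scaled excess age is the sum of those $W_l$ for which all $M_l$ copies fail. By (8), the first $m$ terms of (5) therefore sum to at most $\alpha\bar X_n+o(1)$. The shift changes these terms only if a reading falls within the slot, which contributes $o(1)$.

We pad this policy and bound the other terms by (7). Letting $n\to\infty$ and then $m\to\infty$ gives $J(q,k+2\delta)\le\lim\alpha\bar X_n$, and we let $\delta\to0$.

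For a fresh-only sequence, all copies have age below some $\gamma_n\to0$. Moving them to age $0$ increases no term of (5), and multiplies the rate by at most $1/\bar F(\gamma_n)\to1$. The bound thus holds with $J_{\mathsf f}$.

*Achievability:* Fix $k>\delta>0$ with $\delta<1$, and put $q=q_{[k]}$. Take a link policy of rate at most $k-\delta$ and cost at most $J(q,k-\delta)+\delta$. We modify it in three steps:

1. delete each copy for which the closed unit interval ending at it contains more than $m$ copies;
2. pad the policy;
3. delay every copy by an independent time, uniform on $[0,\gamma]$, where $\gamma<\tau/2$.

Almost surely, a given $M_l$ is not decreased once $m$ is large and $\gamma$ is small. At most one backup is pending at time $0$, so the $l$-th term of (5) is dominated by $W_lq^{b_l-1}$. By (7) and dominated convergence, the cost grows by at most $\delta$ for large $m$ and small $\gamma$. Let $k'\le k$ be the resulting rate.

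Each device runs an independent version of this policy. It sends each copy at the next slot boundary, merging copies that share a slot. Given the undelayed times, for large $n$ at most $m+1$ copies of a device can reach a given slot, each with probability at most $\alpha/\gamma$. A device therefore uses a given slot with probability $\alpha k'+O(n^{-2})$, and two given slots with probability $O(n^{-2})$.

A set $\mathcal S$ of bounded size is then free of interference with probability $e^{-|\mathcal S|(1-\varepsilon)\lambda k'}+o(1)$, uniformly in its position. By inclusion–exclusion, copies in all its slots fail with probability at most $q^{|\mathcal S|}+o(1)$. Mergers among the $M_l$ copies have vanishing probability. Hence, for each $l$, the network term is asymptotically at most the $l$-th term of (5).

It remains to bound the tail uniformly in $n$. Condition on all readings and undelayed times, and on the delays of the tagged device. Once $2(\gamma+\alpha)<\tau$, its backups are exposed to disjoint sets of interfering copies. They thus succeed independently, each with probability at least $(1-\varepsilon)(1-\alpha/\gamma)^{n(m+1)}$. This is bounded away from zero, so (7) applies.

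We obtain $\limsup\alpha\bar X_n\le J(q,k-\delta)+2\delta$. If the link policy is fresh-only, no transmitted reading is older than $\gamma+\alpha$. Letting $\delta$ and $\gamma$ decrease slowly with $n$ then yields a fresh-only sequence. We have proved the following.

**Proposition 1.** *For all $\lambda>0$ and $\varepsilon\in[0,1)$,*
$$\mathcal X(\lambda)=\inf_{k>0}J(q_{[k]},k),\qquad\mathcal X_{\mathsf f}(\lambda)=\inf_{k>0}J_{\mathsf f}(q_{[k]},k).$$

## IV. Minimum Excess Age with and without Stale Packets

*A logarithmic budget:* Consider a link policy of finite cost and rate. The recursion for $Y_j$ gives
$$\ln Y_1-\ln Y_0=\ln(1+T_0/Z_0)-LK_0 .$$
The left side has mean zero. Indeed, this holds by stationarity when $\ln Y_0$ and $\ln Y_1$ are clipped to $[-m,m]$. As $m\to\infty$, the positive and negative parts of the difference converge monotonically, and the negative part is at most $LK_0$.

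Applying Jensen's inequality conditionally on $T_0$, we get
$$L\,\mathbb E[K_0]=\mathbb E\ln\Big(1+\frac{T_0}{Z_0}\Big)\ge\mathbb E\ln\Big(1+\frac T{\theta(T)}\Big), \tag{9}$$
with $\theta\in\Theta$ as in (4). This suggests the convex program
$$B(\beta):=\inf\Big\{\int\theta\,d\nu\ :\ \theta\in\Theta,\ \ \mathbb E\ln\Big(1+\frac T{\theta(T)}\Big)\le\beta\Big\}. \tag{10}$$
Let $B_{\mathsf f}(\beta)$ be its value over constant $\theta$, that is, the root of $\mathbb E\ln(1+T/\theta)=\beta$. By (9),
$$J(q,k)\ge B(Lk),\qquad J_{\mathsf f}(q,k)\ge B_{\mathsf f}(Lk). \tag{11}$$

*Tracking a profile:* Call $\theta\in\Theta$ *trackable* if $\theta(0+)\le a+\theta(a)$ for all $a$. Constants are trackable. For such a profile, put $Y_j^*=T_{j-1}+\theta(T_{j-1})$ and define the real-valued plans
$$N_j^*(a)=L_0^{-1}\ln\big(Y_j^*/\theta(a)\big)\ge0,\qquad K_j^*=N_j^*(T_j).$$
Suppose $\mathbb E\ln(1+T/\theta(T))\le L_0k$. Then $\ln\theta(T)$ is integrable and $\mathbb E[K_0^*]\le k$. At $q=q_0$, the sequence $Y_j^*$ satisfies the recursion for $Y_j$, so it dominates the series that defines $Y_j$. The cost of the real-valued plans is thus at most $\int\theta\,d\nu$.

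We round these plans with a random phase, as for the regular sequences of [14]. Let $U_0$ be uniform on $[0,1)$ and independent of the gaps, and set
$$U_{j+1}=U_j-K_j^*\bmod1,\qquad N_j(a)=\lceil N_j^*(a)-U_j\rceil .$$
Each $U_j$ is uniform and independent of the gaps. Together with the earlier gaps, it determines all plans up to $N_j$. We thus have a link policy.

For $i\le j$, the count $K_i+\dots+K_{j-1}+N_j(a)$ equals $\lceil x-U_i\rceil$, where $x$ is the corresponding real-valued count. Given the gaps, it has mean $x$ and takes two adjacent values. Hoeffding's lemma [15] states that a centered variable $\xi$ confined to an interval of length $1$ satisfies $\mathbb E[e^{t\xi}]\le e^{t^2/8}$. Rounding therefore preserves the rate, and multiplies the cost by at most $e^{L_0^2/8}<1.062$. Hence
$$J(q_0,k)\le1.062\int\theta\,d\nu,\qquad J_{\mathsf f}(q_0,k)\le1.062\,B_{\mathsf f}(L_0k). \tag{12}$$

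Suppose next that $F$ has a hazard rate $h$ for which $a\,h(a)$ is nondecreasing. We show that (10) can be restricted to trackable profiles. For $c>0$, its Lagrangian is
$$\int\Big[\theta(a)+c\,h(a)\ln\Big(1+\frac a{\theta(a)}\Big)\Big]\nu(da).$$
The integrand is convex in $\theta(a)$. Its minimizer $u(a)\ge0$ solves $u(u+a)=c\,a\,h(a)$, so that
$$u(a)+a=\tfrac12\Big(a+\sqrt{a^2+4c\,a\,h(a)}\Big)$$
is nondecreasing. Given $\theta\in\Theta$, let
$$z=\sup_a\min\{\theta(a),u(a)\},\qquad\tilde\theta(a)=\min\big\{z,\max\{\theta(a),z-a\}\big\}.$$
Here $0<z<\infty$, since $u$ is bounded near $0$, and $\tilde\theta$ is trackable.

If $\theta(a)>z$, then $u(a)\le z$. If $\theta(a)<z-a$, then all points that nearly attain the supremum lie to the left of $a$, and so $u(a)+a\ge z$. In either case $\tilde\theta(a)$ lies between $\theta(a)$ and $u(a)$, and the Lagrangian does not increase. Since trackable profiles form a convex set, duality proves the claim.

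*Comparing the two programs:* Return to a general $F$, and let $\theta$ be feasible in (10) with finite cost. Then $\ln\theta(T)$ is integrable, by the constraint and the bound $\theta\le\Lambda^{-1}\!\int\theta\,d\nu$, where $\Lambda^{-1}$ here denotes the reciprocal. Put $\theta_0=\exp\mathbb E\ln\theta(T)$. By (1), (2) and Jensen's inequality,
$$\ln\theta_0=D+\mathbb E\ln\frac{\theta(T)}{\eta(T)}\le D+\ln\int\theta\,d\nu .$$
Convexity of $x\mapsto\ln(1+Te^x)$ also gives
$$\ln\Big(1+\frac T{\theta(T)}\Big)\ge\ln\Big(1+\frac T{\theta_0}\Big)+\frac T{T+\theta_0}\,\ln\frac{\theta_0}{\theta(T)} .$$
Both factors of the last term are nondecreasing in $T$, and the second is centered. Their product thus has nonnegative mean, so the constant $\theta_0$ is feasible. Therefore $B_{\mathsf f}\le e^DB$. Combining this with Proposition 1, (11), and (12) at $k=k_0$, we obtain bounds valid at every rate.

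**Proposition 2.** *For all $\lambda>0$ and $\varepsilon\in[0,1)$,*
$$B_{\mathsf f}(\kappa/\lambda)\le\mathcal X_{\mathsf f}(\lambda)\le1.062\,B_{\mathsf f}(\kappa/\lambda),\qquad\mathcal X(\lambda)\ge B(\kappa/\lambda),$$
*and*
$$V(\lambda)\le1.062\,e^D .$$
*If $F$ has a hazard rate $h$ with $a\,h(a)$ nondecreasing, then also $\mathcal X(\lambda)\le1.062\,B(\kappa/\lambda)$.*

*Sporadic readings:* For $\lambda\to0$ the loss due to rounding can be computed exactly. Define
$$\phi(z)=z-1-\ln z,\qquad\phi_q(w)=\min_{i\in\mathbb Z}\phi(wq^i),\qquad R(Q)=\min_{s>0}\mathbb E\,\phi_{q_0}(Q/s),$$
where $Q$ is a positive random variable. The function $\phi_q$ is bounded, jointly continuous in $(q,w)$, and invariant under $w\mapsto qw$. The minimum over $i$ is attained when $wq^i\in(q\ell,\ell]$, where $\ell=L/(1-q)$. Averaging $\ln s$ over one period gives
$$0\le R(Q)\le\ln\frac{\sinh(L_0/2)}{L_0/2}<0.02 . \tag{13}$$

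We begin with a lower bound. For each $\lambda$, choose $k$ and a link policy of rate at most $k$ whose cost at $q=q_{[k]}$ is $C\le(1+\lambda)\mathcal X(\lambda)$. Since $B_{\mathsf f}(\beta)\sim e^{\mathbb E\ln T-\beta}$ as $\beta\to\infty$, Proposition 2 gives $C=O(e^{-\kappa/\lambda})$.

Let $S=Z_0/\eta(T_0)$ and $s=\mathbb E[S]$. Then $s\le C$ by (1), and $\ln s=\mathbb E\ln S+\mathbb E\,\phi(S/s)$. By (9), $\mathbb E\ln Z_0\ge\mathbb E\ln T-Lk$. Hence
$$\ln C\ge\mathbb E\ln T-D-Lk+\mathbb E\,\phi_q\Big(\frac{T_{-1}+Z_{-1}}{s\,\eta(T_0)}\Big). \tag{14}$$
As $\phi_q\ge0$, this forces $\lambda Lk\to\kappa$, and so $q\to q_0$. Moreover $Z_{-1}\to0$ in probability, because $\mathbb E[Z_{-1}/\eta(T_{-1})]\to0$.

By periodicity we may replace $s$ in (14) by a number in $[q,1]$. Compactness and bounded convergence show that the last term is at least $R(T'/\eta(T))-o(1)$. Since $Lk\le\kappa/\lambda$,
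$$\ln\mathcal X(\lambda)\ge-\kappa/\lambda+\mathbb E\ln T-D+R\big(T'/\eta(T)\big)-o(1). \tag{15}$$

To attain this bound, let $s^*$ be a minimizer in $R(T'/\eta(T))$, and put $\vartheta=s^*L_0/(1-q_0)$. For an integer $m$, define the *hazard rule*
$$N_j(a)=\max\big\{\lceil2m/3\rceil,\ m+I_j(a)\big\},\qquad I_j(a)=\Big\lceil\frac1{L_0}\ln\frac{T_{j-1}}{\vartheta\,\eta(a)}\Big\rceil. \tag{16}$$
The variable $I=I_0(T_0)$ is integrable, so the rate is $k(m)=m+\mathbb E[I]+o(1)$. Choose the least $m$ with $k(m)\ge k_0$. The load then exceeds $G_0$ by at most $\lambda$. For $q=q_{[k(m)]}$, it follows that $q_0\le q\le q_0+O(\lambda)$ and $Lk(m)=\kappa/\lambda+O(\lambda)$. Thus
$$Lm=\kappa/\lambda-L_0\,\mathbb E[I]+o(1). \tag{17}$$

We split $Y_0=T_{-1}+Z_{-1}$ in (4). Every reading is sent at least $2m/3$ times at age $0$, so $Z_{-1}$ contributes $O(q^{4m/3})$. Let $S^*=T_{-1}q_0^I/\eta(T_0)$, which lies in $(q_0\vartheta,\vartheta]$. By (1) with equality, $T_{-1}$ contributes at most $q^m\,\mathbb E[S^*(q/q_0)^I]$. The integrand is dominated by the integrable variable $\vartheta+T_{-1}/\eta(T_0)$. Hence $C\le q^m(\mathbb E[S^*]+o(1))$.

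Finally, the choice of $\vartheta$ gives
$$\ln\mathbb E[S^*]\le\mathbb E\ln S^*+\mathbb E\,\phi(S^*/s^*)=\mathbb E\ln T-D-L_0\,\mathbb E[I]+R\big(T'/\eta(T)\big).$$
Together with (17), this matches (15). For fresh-only policies $C=\mathbb E[Z_0]$, and both arguments apply with $\eta$ replaced by $1$ and $D$ by $0$.

**Proposition 3.** *Fix $\varepsilon\in[0,1)$. As $\lambda\to0$,*
$$\mathcal X(\lambda)\sim\exp\big\{-\kappa/\lambda+\mathbb E\ln T-D+R(T'/\eta(T))\big\},$$
$$\mathcal X_{\mathsf f}(\lambda)\sim\exp\big\{-\kappa/\lambda+\mathbb E\ln T+R(T')\big\}.$$
*The first expression is attained by the hazard rule (16), implemented as in Section III. In particular,*
$$\lim_{\lambda\to0}\ln V(\lambda)=D+R(T')-R\big(T'/\eta(T)\big), \tag{18}$$
*which differs from $D$ by less than $0.02$.*

*NBUE sensors:* The previous bounds leave room for a small gain when $D=0$. We now show that there is none. Fix $q$ and $c>0$, and define $v_0=0$ and
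$$v_{m+1}(y)=\min_{K\in\{0,1,\dots\}}\big\{cK+yq^K+\mathbb E\,v_m(yq^K+T)\big\}.$$
This is the least cost of serving $m$ readings in a fresh-only manner, when each copy has price $c$. By induction, $v_m$ is concave and nondecreasing.

Take any plan $N$, and let $z(a)=yq^{N(a)}$. If $F$ is NBUE, then $\int z\,d\nu\ge\mathbb E\,z(T')$ by (1). Since $z$ is nonincreasing, concavity also gives, for all $t$ and $t'$,
$$v_m(z(t)+t)+v_m(z(t')+t')\ge v_m(z(t)+t')+v_m(z(t')+t).$$
Averaging at $(t,t')=(T,T')$, we obtain
$$c\,\mathbb E N(T)+\int z\,d\nu+\mathbb E\,v_m(z(T)+T)\ \ge\ \mathbb E\big[cN(T')+z(T')+v_m(z(T')+T)\big]\ \ge\ v_{m+1}(y).$$
Applied to $m$ successive readings, this shows that every link policy satisfies $m(C+c\,\mathbb E[K_0])\ge v_m(0)$.

A fresh-only policy comes within $o(m)$ of this value. Divide the readings into blocks of $m$, with a uniform offset. At the first reading of each block, send $r=\lceil\sqrt m\,\rceil$ extra copies, and then follow the minimizers of the recursion as if starting from $y=0$. The true value of $Y$ at the start of a block has mean at most $m/(1-q^r)$. The priced cost per block is therefore at most
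$$v_m(0)+cr+\frac{m^2q^r}{1-q^r}=v_m(0)+o(m).$$
By duality $J=J_{\mathsf f}$, and hence $V(\lambda)=1$.

*Other sensors:* Suppose $F$ is not NBUE, so that $D>0$. As $\varepsilon\to1$ we have $L_0\to0$. By (13), the limit (18) is then positive for $\varepsilon$ close to $1$.

The limit is positive for every $\varepsilon$ if the support of $F$ contains an interval $[t,2t]$. To see this, note that
$$g_w(x):=\phi_{q_0}(wx)+\ln x=\min_i\big\{wq_0^ix-1-\ln(wq_0^i)\big\}$$
is concave in $x$, while $1/\eta(T)$ is nonconstant with mean $1$. Hence $\mathbb E\,g_w(1/\eta(T))\le\phi_{q_0}(w)$. The inequality is strict when $g_w$ has a kink at $x=1$, which happens for one $w$ in each period. By continuity, it is strict near such $w$.

Since $q_0\ge1/2$, the interval $[t,2t]$ covers a period. Taking $w=T'/s$, with $s$ optimal for $R(T')$, gives $R(T'/\eta(T))-D<R(T')$.

Finally, suppose that $\mu$ is unbounded. Adding $m$ copies at age $a$ to every plan of a fresh-only policy shows that, for $m\bar F(a)<k$,
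$$J(q,k)\le\big[1-(1-q^m)(1-\Lambda(a))\big]\,J_{\mathsf f}\big(q,\,k-m\bar F(a)\big). \tag{19}$$
By (11), $J_{\mathsf f}(q_{[k]},k)$ is bounded away from zero and diverges as $k\to0$ or $k\to\infty$. Its infimum can thus be taken over a compact range of $k$.

On this range $1-q_{[k]}\ge c_1>0$. By convexity and (6), lowering the rate by a small $\delta$ at fixed $q$ multiplies $J_{\mathsf f}$ by at most $1+c_2\delta$. With $m=1$ and $\delta=\bar F(a)\le1/\mu(a)$, we get
$$\mathcal X(\lambda)\le\big(1-c_1\delta\,\mu(a)\big)(1+c_2\delta)\,\mathcal X_{\mathsf f}(\lambda).$$
The factor is below $1$ when $\mu(a)$ is large. This completes the following characterization.

**Proposition 4.** *We have $V(\lambda)=1$ for all $\lambda>0$ and all $\varepsilon\in[0,1)$ if and only if $F$ is NBUE. Moreover:*

*(a) if $F$ is not NBUE and its support contains an interval $[t,2t]$ with $t>0$, then for each $\varepsilon$ we have $V(\lambda)>1$ for all small $\lambda$;*

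*(b) if the mean residual life is unbounded, then $V(\lambda)>1$ for all $\lambda$ and $\varepsilon$.*

## V. Discussion and Results

*Observation 1:* Exponential gaps are NBUE. For the sensors of [4], stale packets are therefore not needed in a large network, whatever the erasure probability. Their benefit in [4] comes from the additional attempts they provide.

Those attempts are far more effective in a burst. In [4] the excess age is $(1/\omega-\pi_{\mathsf f})/\rho$, where $\rho$ is the overall access probability, $\pi_{\mathsf f}\le1$ that of a fresh packet, and $\omega$ the success probability. Since $1/\omega\ge1+(n-1)\rho$, this is at least $n-1$ slots, or $\lambda$ in our limit. In contrast, $\mathcal X_{\mathsf f}(\lambda)$ is of order $e^{-\kappa/\lambda}$, also for $\varepsilon=0$.

*Observation 2:* At low rates, the value of stale packets is set by the sensor. The channel enters (18) only through the rounding terms. For Weibull gaps of shape $\sigma\le1$, equation (2) gives
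$$D=\ln\Gamma(1/\sigma)+\gamma_{\mathrm E}\,(1/\sigma-1),$$
where $\gamma_{\mathrm E}$ is Euler's constant. Thus $e^D\approx1.78$ for $\sigma=1/2$, and $e^D\approx6.34$ for $\sigma=1/3$. These factors apply to the excess age. No policy can reduce the age of the ideal link, which dominates the total AoI at low rates.

*Observation 3:* Large gains are not confined to low rates. Fix $\lambda$, $\varepsilon$ and $s\in(0,1)$. Let $T=s$ with probability $1-\delta$, and otherwise let $T$ take the value that makes its mean $1$. As $\delta\to0$, we have $D\to\ln(1/s)$ and $B_{\mathsf f}(\beta)\to s/(e^\beta-1)$. Using (12), and (19) at $a=s$, we get
$$\mathcal X(\lambda)\le1.062\,(s+q_0^m)\,B_{\mathsf f}(\kappa/\lambda-L_0m\delta).$$
Letting $\delta\to0$ and then $m\to\infty$ gives $\liminf V(\lambda)\ge1/(1.062\,s)$. The factor $e^D$ in Proposition 2 is thus of the right order at every rate.

*Observation 4:* The hazard rule sends an initial burst, and then one more copy each time $\eta$ falls by the factor $q_0$. For Lomax gaps, $\bar F(a)=(1+a/(\sigma-1))^{-\sigma}$ with $\sigma>1$, we have $\eta(a)=\sigma/(a+\sigma-1)$. The ages $a_1<a_2<\dots$ at which stale copies are sent then satisfy
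$$a_{i+2}-a_{i+1}=(a_{i+1}-a_i)/q_0 .$$
Exponential backoff is therefore asymptotically optimal as $\lambda\to0$, and its base does not depend on the tail exponent. Without erasures the base is exactly $2$, because half of the copies collide at the optimal load.

## VI. Conclusions

We separated the value of sending a reading late from the value of sending it several times, for large feedback-free networks with renewal sensors and independent stationary policies. Late copies are useless for all rates and erasure probabilities exactly when the sensor is NBUE. In general, they reduce the excess age by a factor of at most $1.062\,e^D$, and at low rates by $e^D$ up to a rounding correction. In the low-rate limit an optimal device follows the ironed hazard rate of its sensor, which for Lomax gaps and no erasures gives binary exponential backoff. At a fixed rate we have bounds on the minimum excess age but not its exact value. Finite populations and sensors with dependent gaps are not covered.

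## References

[1] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, 2021.

[2] X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, "Age of information in random access channels," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[3] Y. Zhu, Y. Lin, Y.-H. Lo, K. W. Shum, and Y. Zhang, "Age of information in random access channels without feedback," arXiv:2612.03090, 2026.

[4] A. Munari, "On the value of retransmissions for age of information in random access networks without feedback," arXiv:2205.15077, 2022.

[5] K. Saurav and R. Vaze, "Minimizing the sum of age of information and transmission cost under stochastic arrival model," arXiv:2104.10905, 2021.

[6] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Minimizing the age of information through queues," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

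[7] A. Li, Y. İnce, and E. Uysal, "Taming the heavy tail: Age-optimal preemption," arXiv:2601.16624, 2026.

[8] G. L. Choudhury and S. S. Rappaport, "Diversity ALOHA: A random access scheme for satellite communications," *IEEE Trans. Commun.*, vol. 31, 1983.

[9] P. Levis, N. Patel, D. Culler, and S. Shenker, "Trickle: A self-regulating algorithm for code propagation and maintenance in wireless sensor networks," in *Proc. USENIX NSDI*, 2004.

[10] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk, *Statistical Inference under Order Restrictions*. Wiley, 1972.

[11] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Commun. ACM*, vol. 13, 1970.

[12] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," *Pacific J. Math.*, vol. 10, 1960.

[13] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

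[14] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
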